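# Conditional Lower Bounds for Convex Feasibility over Products of Any Non-Polyhedral Ground-Set in the Real-Number Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether the system

$$F_P:\qquad Ax=b,\quad x\in P$$

has a solution, where the ground-set $P$ is closed and convex. Freund bounded the work needed to solve $F_P$ in terms of the logarithm of a geometric measure $g$. We ask whether $g$ can be dropped, leaving a polynomial in the dimension. The model is real-number computation with $+,-,\times,/$, sign tests and finitely many constants; square roots are not primitive operations.

Assuming that integer factoring is hard for polynomial-size circuits, the answer is negative for $P=P_0\times\cdots\times P_0$, for **every** closed convex set $P_0$ that is not a polyhedron. Assuming the $\tau$-conjecture of Shub and Smale, semidefinite feasibility with $m$ equations and matrices of order $n$ requires $2^{\min\{m,n^2\}^{1-o(1)}}$ operations, which nearly matches the upper bound of Porkolab and Khachiyan. With no unproved hypothesis, we show that $g$ can be as large as $2^{2^{\Omega(n^2)}}$ for strictly feasible semidefinite systems with small integer data.

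**AMS Subject Classification:** 90C22, 90C25, 90C60, 68Q17

**Keywords:** Convex Optimization, Semidefinite Programming, Real-Number Complexity, Lower Bounds

## 1 Introduction, Motivation, and Main Results

Let $P$ be a closed convex set in a finite-dimensional space, and let $F_P$ denote the system $Ax=b$, $x\in P$, with data $(A,b)$. Following Freund [5], we call $P$ the *ground-set*. Typical ground-sets are products of half-lines, products of second-order cones, and the cone $S^n_+$ of positive semidefinite matrices.

Complexity bounds for the ellipsoid and barrier methods involve more than the dimension. They also contain the bit length of the data, a condition number, or a measure of the geometry of the feasible region. This paper asks for which ground-sets that extra ingredient can be removed.

For linear programming this is Smale's ninth problem [14], and a strongly polynomial algorithm has recently been announced [17]. For semidefinite programming, Ramana [11] proved that feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals. It is therefore unlikely to be NP-complete in that model, and whether it has a polynomial algorithm has remained open. Porkolab and Khachiyan [10] showed that

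$$m\,n^{O(\min\{m,n^2\})} \tag{1}$$

operations suffice for $m$ linear constraints over $S^n_+$.

We give a conditional negative answer for semidefinite programming, and for products of any fixed non-polyhedral set.

### 1.1 The Geometry Measure $g$

Call $F_P$ *strictly feasible* if it has a solution in $\operatorname{int}P$. Given a norm and a reference point $x^r$, the phase-I measure of [5] is

$$g:=\inf\left\{\frac{\max\{\|x-x^r\|,1\}}{\min\{\rho,1\}}\ :\ Ax=b,\ \rho>0,\ B(x,\rho)\subset P\right\}.$$

Theorem 3.1 of [5] solves a strictly feasible system in $O(\sqrt{\vartheta}\ln(\vartheta+g+\cdots))$ Newton steps. Here $\vartheta$ is a barrier parameter, and the omitted terms describe the starting point. Throughout this paper $x^r=0$.

### 1.2 The Model of Computation

A *computation tree* has nodes that apply $+,-,\times,/$ to inputs, constants and earlier results, and nodes that branch on a sign. It never divides by zero. Its leaves answer "feasible" or "infeasible."

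An *algorithm* is a family of finite computation trees, one for each size of the data, that is correct on all real inputs. All constants come from one finite set $\Gamma\subset\mathbb R$ containing $0$ and $1$. The *cost* is the depth of the tree. A Blum–Shub–Smale machine [2] with running time $T$ gives an algorithm of cost $O(T)$.

For a fixed set $P_0\subset\mathbb R^{n_0}$, *feasibility over $P_0^k$* means deciding $F_P$ for the $k$-fold product $P=P_0^k$, with at most $kn_0$ equations.

### 1.3 Three Hypotheses

For an integer polynomial $f$, let $\tau(f)$ be the least number of operations $+,-,\times$ that produce $f$ from its variables and $1$. Each conditional result below uses one of the following hypotheses.

**Hypothesis F (factoring).** No family of polynomial-size Boolean circuits has the following property: for infinitely many $j$, it factors the product of two independent uniformly random primes below $2^j$ with probability at least $3/8$.

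**Hypothesis S (Shub–Smale [13]).** There are no nonzero integers $m_N$ with $\tau(m_NN!)\le(\log N)^{O(1)}$.

**Hypothesis T (the $\tau$-conjecture [13], Smale's fourth problem).** There is a constant $\kappa$ such that every nonzero univariate integer polynomial $f$ has at most $(1+\tau(f))^\kappa$ integer roots.

Hypothesis F is weaker than the usual factoring assumption for circuits, which rules out any non-negligible probability of success.

### 1.4 Main Results

Theorem 3.1 states that, under either Hypothesis F or Hypothesis S, feasibility over $P_0^k$ has no algorithm of cost polynomial in $k$ unless $P_0$ is a polyhedron. When $P_0$ is a polyhedron the problem is linear programming. Together with the result announced in [17], which we do not use, this gives a conditional classification of all closed convex sets $P_0$.

Theorem 4.1 gives quantitative bounds under Hypothesis T:

| Ground-set | Lower bound on the cost |
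|---|---|
| $k$ three-dimensional second-order cones | $2^{\Omega(k)}$ |
| $S^n_+$, with $m_0\le m\le\sqrt n$ equations ($m_0$ a constant) | $n^{\Omega(m)}$ |
| $S^n_+$, with $m$ equations | $2^{\min\{m,n^2\}^{1-o(1)}}$ |

The second bound matches (1) up to the constant in the exponent, and the third nearly matches it in general.

Theorem 4.2 also assumes Hypothesis T, and concerns machines whose only constants are $0$ and $1$. It shows that no bound of the form $\mathrm{poly}(k)(\ln\ln g)^{1-\eta}$ with $\eta>0$ holds over products of $k$ parabolic regions.

Theorem 5.1 is unconditional. It gives strictly feasible systems over $S^n_+$, with integer data bounded by $n^2$, for which $\ln\ln g=\Omega(n^2)$. This is optimal up to a factor $\ln n$. Khachiyan's example and its generalizations [9, 10] give only $\Omega(n)$.

### 1.5 Comments and Discussion

#### 1.5.1 Scope of the Results

An unconditional superpolynomial bound for a semialgebraic $P_0$ would separate P from NP over the reals, so some hypothesis is to be expected.

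The operation counts concern the standard real-number model. Our hard second-order cone instances become easy if square roots have unit cost, and we prove no lower bound for models with root extraction. We also prove no hardness result for deciding feasibility on a Turing machine; see [7] for recent upper bounds there. Finally, a gap remains between the lower bound $\ln\ln g$ and the upper bound $\ln g$.

#### 1.5.2 Relation to Earlier Work

Optimal values of semidefinite programs can have exponential algebraic degree [8]. Degree arguments give exponential lower bounds in models that penalize repeated squaring [3]. They cannot do so here, because $T$ multiplications can produce degree $2^T$.

Comparing a sum of square roots with a threshold is a well-known special case of semidefinite feasibility; see [4]. For integer data, Tiwari [16] solved it with a number of arithmetic operations polynomial in the bit length. Our lower bounds concern costs that depend on the dimension alone, or on the dimension and $g$.

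Our starting point is the argument of Shub and Smale [13] for the Nullstellensatz, in which a test polynomial must vanish on many separate accepted inputs. A convex problem has only one threshold. However, a polynomial that vanishes at this threshold also vanishes at all of its algebraic conjugates. We show that every curved boundary supplies enough conjugates to produce an integer divisible by all primes in an exponentially long range.

## 2 Summary of Computation-Tree Methodology

This section collects standard tools; see [2, 3, 13].

If $\tau(f)\le L$, then $f$ has degree at most $2^L$, and the absolute values of its coefficients sum to at most $2^{2^L}$. A positive integer $h$ has $\tau(h)\le2\log_2h$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $e$ vanishes at a uniformly random point of $\{1,\dots,H\}^\nu$ with probability at most $e/H$.

**Constants.** Let $K\subset\mathbb R$ be a finitely generated field containing $\Gamma$. Write $K=\mathbb Q(s)(\theta)$, where $s$ is a transcendence basis, possibly empty. Scale $\theta$ so that its monic minimal polynomial has coefficients in $\mathbb Z[s]$, and let $D_0$ be its degree. The ring

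$$R:=\mathbb Z[s][\theta]$$

is free of rank $D_0$ over $\mathbb Z[s]$, and its field of fractions is $K$. Implied constants below may depend on these fixed objects.

**Test polynomials.** Suppose the data are a polynomial function $\Phi(u,\beta)$ of parameters $u\in\mathbb R^\nu$ and $\beta\in\mathbb R$. Suppose $\Phi$ is computed in $S$ operations using a fixed finite set of constants from $K$, and run a tree of depth $T$ on $\Phi(u,\beta)$.

Represent each intermediate value by a numerator and a denominator in $R[u,\beta]$. The *test polynomial* of a branching node is the product of the numerator and denominator of the value tested. It has three properties:

- On every input that reaches the node, its sign determines the branch taken.
- It is computed from $u,\beta,1,s,\theta$ in $O(T+S)$ ring operations.
- If $\Phi$ is computed from $u,\beta,1$ by ring operations, it is a polynomial in the entries of $\Phi$. It then inherits every symmetry of $\Phi$.

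Let $U$ be nonempty, connected and open. We say that $\Phi$ has *threshold* $\psi$ on $U$ if $\psi$ is real-analytic and, for each $u\in U$, the value $\psi(u)$ is the least $\beta$ for which the instance $\Phi(u,\beta)$ is feasible.

**Lemma 2.1** *If $\Phi$ has threshold $\psi$ on $U$, then every correct finite tree has a nonzero test polynomial $q$ with $q(u,\psi(u))=0$ for all $u\in U$.*

**Proof:** Suppose not. Then the functions $q(u,\psi(u))$, for nonzero test polynomials $q$, form a finite family of analytic functions, none identically zero. Choose $u\in U$ at which none vanishes. Every test polynomial has constant sign near $(u,\psi(u))$, so all nearby instances reach the same leaf. Some of these instances are feasible and some are not, a contradiction. ∎

## 3 Complexity of Feasibility over a Non-Polyhedral Ground-Set

In this section we prove the following result.

**Theorem 3.1** *Let $P_0$ be a closed convex set that is not a polyhedron. Suppose feasibility over $P_0^k$ has an algorithm of cost $T(k)\le k^{O(1)}$. Then for every $\ell\ge2$ there is a nonzero integer $M_\ell$, divisible by all primes $p\le2^\ell$, with $\tau(M_\ell)\le\ell^{O(1)}$. Consequently Hypotheses F and S are both false.*

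Taking $k=1$ and $A=I$ shows that a finite tree decides membership in $P_0$. Hence $P_0$ is semialgebraic.

We need two propositions, which are proved at the end of the section. The first locates a curved piece of the boundary.

**Proposition 3.1** *Let $P_0$ be closed, convex, semialgebraic and not a polyhedron. There are affine coordinates $(a,t)\in\mathbb R^r\times\mathbb R$ on its affine hull, an open ball $U\subset\mathbb R^r$, and an irreducible polynomial $F\in\mathbb R[a,t]$ such that:*

*(i) $F$ is monic of degree $d\ge2$ in $t$, and its coefficient of $t^{d-1}$ is zero;*

*(ii) on $U$, the function $v(a):=\min\{t:(a,t)\in P_0\}$ is well defined and analytic, and $F(a,v(a))=0$.*

The second will be applied to the roots of $F(a,\cdot)$ modulo a prime. These roots need not lie in the prime field, and we know nothing about their distribution except that they sum to zero.

**Proposition 3.2** *Let $d\ge2$, let $p$ be a prime with $d<p\le2^\ell$, and let $E$ be an $\mathbb F_p$-vector space of dimension $D\ge1$. Put*

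$$L:=4d(D\ell+2),\qquad J:=10D. \tag{2}$$

*Choose $j$ uniformly from $\{1,\dots,J\}$ and set $k=L^j-1$. Draw $S_0,\dots,S_k$ independently from any one distribution on $d$-tuples in $E$ whose entries sum to zero. Independently, draw $c_0,\dots,c_k$ uniformly from $\mathbb F_p$. Then, with probability at least $3/5$, there are entries $t_i$ of $S_i$ with $\sum_{i=0}^kc_it_i=0$.*

Fix the objects of Proposition 3.1. Let $K$ be generated by $\Gamma$, the coefficients of $F$, and the coefficients of the coordinate functions. Let $R$ be as in Section 2. Replacing $t$ by $\Delta t$, for a positive common denominator $\Delta\in R$, we may assume that $F\in R[a,t]$ and that (i) and (ii) still hold.

Suppose integers are substituted for $s$, and $p$ is a prime. Sending $\theta$ to a root of its reduced minimal polynomial defines a homomorphism $R\to\overline{\mathbb F}_p$. We write $\bar F$ for the image of $F$.

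**Lemma 3.1** *For every $k\ge1$ there is a nonzero polynomial*

$$Q_k\in\mathbb Z[s,a_0,\dots,a_k,c_0,\dots,c_k],\qquad \tau(Q_k)=O(T(k)+k),$$

*with the following property. Substitute integers for all of its variables, and let $p$ be a prime. If there are roots $t_i\in\overline{\mathbb F}_p$ of $\bar F(a_i,\cdot)$ with $\sum_{i=0}^kc_it_i=0$, then $p$ divides the value of $Q_k$.*

**Proof:** Consider the instance that asks for points $(a_i,t_i)\in P_0$, $i=1,\dots,k$, with prescribed $a_i$ and with $\sum_{i=1}^kc_it_i=\beta$. Its data are computed from $(a,c,\beta)$ in $O(k)$ operations. On $U^k\times(0,\infty)^k$ it has threshold $\sum_ic_iv(a_i)$. Lemma 2.1 gives a nonzero $q\in R[a,c,\beta]$ that vanishes at this threshold and is computed in $O(T(k)+k)$ ring operations.

Divide $q(a,c,\sum_ic_it_i)$ successively by the monic polynomials $F(a_i,t_i)$. The remainder has degree less than $d$ in each $t_i$. It vanishes whenever $c>0$, $a_i\in U$ and $t_i=v(a_i)$ for all $i$.

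By Gauss's lemma, $F$ is the minimal polynomial of $v$ over $\mathbb R(a)$. So a polynomial in $(a,t)$ that has degree less than $d$ in $t$ and vanishes on the graph of $v$ is zero. Applying this to one pair $(a_i,t_i)$ at a time shows that the remainder is zero. Thus

$$q\Big(a,c,\sum_{i=1}^kc_it_i\Big)=\sum_{i=1}^kh_i\,F(a_i,t_i),\qquad h_i\in R[a,c,t]. \tag{3}$$

Now add variables $a_0,c_0,t_0$, and define

$$\mathcal R:=R[a_0,\dots,a_k,c_0,\dots,c_k,t_0]\,/\,(F(a_0,t_0)).$$

This ring is a domain, since $F$ is monic and irreducible over $\mathbb R$. It is free of rank $D_0d$ over $\mathbb Z[s,a,c]$, with a multiplication table that does not depend on $k$.

Let $\hat q\in\mathcal R$ be obtained from $q$ by substituting $\beta=-c_0t_0$. If $q=\sum_jq_j\beta^j$, then the coefficient of $c_0^j$ in $\hat q$ is $q_j(-t_0)^j$. Hence $\hat q\ne0$. Let $Q_k$ be the norm of $\hat q$. By Proposition A.1, $Q_k$ is nonzero, is a multiple of $\hat q$ in $\mathcal R$, and satisfies the stated bound on $\tau$.

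Finally, integers and roots as in the lemma define a homomorphism $\mathcal R\to\overline{\mathbb F}_p$. It sends $-c_0t_0$ to $\sum_{i=1}^kc_it_i$. By (3) it sends $\hat q$, and hence $Q_k$, to zero. ∎

**Proof of Theorem 3.1:** Put $D:=D_0!\,d!$, and define $L$ and $J$ by (2). Since $J$ is a constant, $L^J\le\ell^{O(1)}$. Choose an integer $\Lambda\le\ell^{O(1)}$ that bounds $\ell$, $L^J$, and $\tau(Q_k)$ for all $k<L^J$. Set $H:=2^{2\Lambda+5}$.

Define a *trial* as follows. Choose $j$ uniformly from $\{1,\dots,J\}$ and put $k=L^j-1$. Then evaluate $Q_k$ at a point whose coordinates are independent and uniform in $\{1,\dots,H\}$. The resulting integer has $\tau\le\ell^{O(1)}$. It is zero with probability at most $2^\Lambda/H\le1/32$.

Fix a prime $p$ with $d<p\le2^\ell$. Condition on the integers chosen for $s$, and fix an image of $\theta$. That image lies in the field with $p^{D_0!}$ elements. So all roots of all the polynomials $\bar F(a_i,\cdot)$ lie in $E:=\mathbb F_{p^D}$.

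Let $S_i$ list the roots of $\bar F(a_i,\cdot)$, with multiplicity and in a fixed order. The tuples $S_i$ are independent and identically distributed. Each sums to zero by Proposition 3.1(i). The distribution of $(c_0,\dots,c_k)$ modulo $p$ is within total variation distance $(k+1)p/H\le1/32$ of uniform.

By Proposition 3.2 and Lemma 3.1, a trial therefore yields a nonzero multiple of $p$ with probability at least

$$\tfrac35-\tfrac1{32}-\tfrac1{32}>\tfrac12 .$$

Perform $\ell+1$ independent trials, and let $M_\ell$ be $d!$ times the product of the nonzero outcomes. Each prime $p\le2^\ell$ fails to divide $M_\ell$ with probability at most $2^{-\ell-1}$. So for some outcome of the trials all these primes divide $M_\ell$, and $\tau(M_\ell)\le\ell^{O(1)}$. The last assertion of the theorem is Proposition A.2. ∎

**Proof of Proposition 3.1:** Work in the affine hull, so that $P_0$ is the closure of its interior. Its boundary is a nonempty semialgebraic set with empty interior. Let $f$ be a nonzero polynomial of least degree that vanishes on the boundary.

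Suppose all irreducible factors of $f$ are linear. Then each open cell of the corresponding hyperplane arrangement lies inside $P_0$ or outside it. So $P_0$ is a finite union of polyhedra and, being convex, is a polyhedron. This contradiction shows that $f=F\tilde f$ with $F$ irreducible of degree $d\ge2$.

Choose the $t$-axis in a direction on which the leading form of $F$ is nonzero, and scale $F$ to be monic in $t$. The coefficient of $t^{d-1}$ is an affine function of $a$, so an affine change of $t$ removes it. This gives (i).

The nonzero polynomial $(\partial F/\partial t)\tilde f$ has smaller degree than $f$, so it is nonzero at some boundary point. There $F=0$. By the implicit function theorem, this point has a neighborhood $U\times I$ in which the zero set of $f$ is the graph of an analytic function $v:U\to I$.

The two sides of the graph in $U\times I$ are connected and contain no boundary point. Since the neighborhood meets both the interior and the exterior of $P_0$, exactly one side lies in $P_0$. Replacing $t$ by $-t$ and $F$ by $\pm F$ if necessary, we may take it to be the upper side. The graph lies in $P_0$ by closedness. By convexity no point of $P_0$ lies below the graph, which proves (ii). ∎

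**Proof of Proposition 3.2:** Let $W$ be the span of all entries of $S_0,\dots,S_k$. Let $\varphi(N)$ be the expected dimension of the span of $N$ independent tuples.

Divide the tuples into $L$ groups of size $L^{j-1}$. Given $j$, a particular group fails to span $W$ with probability at most $\varphi(L^j)-\varphi(L^{j-1})$. These differences telescope, so their average over $j$ is at most $D/J=1/10$. By Markov's inequality, with probability at least $4/5$ at least half of the groups span $W$. Fix $j$ and tuples for which this holds.

Let $\lambda$ be a nonzero linear functional on $W$. Each spanning group contains a tuple on which $\lambda$ is not identically zero. On that tuple $\lambda$ is not constant, because the entries sum to zero and $p\nmid d$. So $\lambda$ is nonconstant on at least $L/2$ tuples.

Put $\omega:=e^{2\pi\sqrt{-1}/p}$ and

$$\chi_i(\lambda):=\frac1d\sum_{t\in S_i}\omega^{c_i\lambda(t)} .$$

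The mean of $|\chi_i(\lambda)|^2$ over $c_i$ is the fraction of ordered pairs of entries of $S_i$ on which $\lambda$ agrees. This fraction is at most $1-1/d$ when $\lambda$ is nonconstant on $S_i$. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E_c\sum_{\lambda\ne0}\prod_{i=0}^k|\chi_i(\lambda)|\ \le\ p^D(1-1/d)^{L/4}\ \le\ 2^{D\ell}e^{-D\ell-2}\ <\ \tfrac15 .$$

Hence the sum over $\lambda\ne0$ is less than $1$ with probability at least $4/5$. By Fourier inversion on $W$, the fraction of choices $(t_0,\dots,t_k)$ with $\sum_ic_it_i=0$ equals

$$\frac1{|W|}\Big(1+\sum_{\lambda\ne0}\prod_{i=0}^k\chi_i(\lambda)\Big),$$

and this is then positive. The total probability of failure is at most $2/5$. ∎

The use of test polynomials and the removal of machine constants follow Shub and Smale [13]. The passage from short programs to factoring is due in substance to Lipton [6].

## 4 Complexity of Second-Order Cone and Semidefinite Feasibility

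For the standard cones we can arrange for all conjugates of the threshold to be integers. This leads to exponential bounds. Let $\Pi:=\{(y,z):y\ge z^2\}$.

**Theorem 4.1** *Assume Hypothesis T.*

*(a) If $P_0$ is $\Pi$ or the three-dimensional second-order cone, every algorithm for feasibility over $P_0^k$ has cost $2^{\Omega(k)}$.*

*(b) For every algorithm for feasibility over $S^n_+$ with $m$ equations, there is a constant $m_0$ such that the cost is $n^{\Omega(m)}$ whenever $m_0\le m\le\sqrt n$.*

*(c) Every algorithm as in (b) has cost at least $2^{\mu^{1-o(1)}}$ as $\mu:=\min\{m,n^2\}\to\infty$.*

The next theorem lets the running time depend on the instance, so the tree may be infinite. We measure $g$ in the $\ell_\infty$ norm.

**Theorem 4.2** *Assume Hypothesis T. There are positive constants $\varepsilon,C,k_0$ with the following property. Let $k\ge k_0$, and let $T$ be an integer with $k\le T\le2^{\varepsilon k}$. Consider any computation tree with constants $0,1$ that decides feasibility over $\Pi^k$ for rational data. Then it takes more than $T$ steps on some strictly feasible rational instance with $g\le2^{2^{CT}}$.*

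Taking $T=\lfloor2^{\varepsilon k}\rfloor$ rules out, for such trees, every bound $\mathrm{poly}(k)\,(\ln\ln(g+16))^{1-\eta}$ with $0<\eta\le1$.

Both theorems rest on the following lemma.

**Lemma 4.1** *Let $x$ be a vector of $\nu$ variables, and let $q\in R[x,\beta]$ be nonzero and computed from $x,\beta,1,s,\theta$ in $L\ge1$ ring operations. Suppose $q(x,\lambda(x))\equiv0$ for $M$ distinct integer linear forms $\lambda$. Under Hypothesis T,*

$$L=\Omega(M^{1/\kappa}/\nu).$$

**Proof:** Let $Q\in\mathbb Z[s,x,\beta]$ be the norm of $q$. By Proposition A.1, $Q$ is a nonzero multiple of $q$ and $\tau(Q)=O(L)$. Since $s$ is algebraically independent, $Q(s,x,\lambda(x))$ is the zero polynomial for each of the $M$ forms. In particular $M\le\deg Q\le2^{O(L)}$.

Multiply the leading coefficient of $Q$ in $\beta$ by the differences of all pairs of distinct forms. The product is a nonzero polynomial in $(s,x)$ of degree $2^{O(L)}$. It is therefore nonzero at some point with positive integer coordinates at most $2^{O(L)}$.

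Substituting this point into $Q$ gives a nonzero $f\in\mathbb Z[\beta]$ with $M$ distinct integer roots and $\tau(f)=O(\nu L)$. Now apply Hypothesis T. ∎

A block-diagonal matrix of order $n$ has room for only $O(n)$ copies of $\Pi$. For part (c) we fit nearly $n^2$ independent squarings into one matrix.

Let $\mathcal S\subset\{1,\dots,N\}$. Take variables $z_{ij}$ for $1\le i\le N$ and $j\in\mathcal S$, and put $z_{ij}=0$ for all other indices. Define an $N\times4N$ matrix $V(z)$ whose columns form two groups, labelled $1,\dots,2N$ and $1-N,\dots,N$. In row $i$, place $z_{ij}$ in column $i+j$ of the first group and in column $i-j$ of the second. All other entries are zero.

For a symmetric matrix $Z$ of order $4N$, let $\pi_{ij}(Z)$ be the entry indexed by these two columns. Distinct pairs $(i,j)$ give distinct off-diagonal entries. Writing $|\cdot|$ for the Euclidean norm, we have

$$\pi_{ij}\big(V(z)^TV(z)\big)=\sum_{h\in\mathbb Z}z_{i+h,\,j-h}\,z_{i+h,\,j+h},\qquad \operatorname{tr}V(z)^TV(z)=2|z|^2. \tag{4}$$

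At most $5N^2$ linear equations, with coefficients $0,\pm1$, force a symmetric matrix of order $5N$ to have the form

$$X=\begin{pmatrix}I&V(z)\\V(z)^T&Z\end{pmatrix}. \tag{5}$$

Such a matrix is positive semidefinite if and only if $Z\succeq V(z)^TV(z)$. We abbreviate a pair $(i,j)$ by a single index $t$.

**Proposition 4.1** *Suppose $\mathcal S$ contains no nontrivial three-term arithmetic progression. For all $x=(x_t)$ near the all-ones vector, the least $\beta$ for which some $X\succeq0$ of the form (5) satisfies*

$$\pi_t(Z)=x_t^2\ \text{ for all }t,\qquad \operatorname{tr}Z-4\sum_tz_t=\beta+2|x|^2 \tag{6}$$

*is $\beta=-4\sum_tx_t$.*

We prove this proposition after the two theorems.

**Proof of Theorem 4.1:** In each case we give a family $\Phi(x,\beta)$ of integer polynomials, computed in $S$ operations. It is invariant under a group of signed permutations of $x$, and it has a linear threshold $\lambda(x)$ on an open set.

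By Lemma 2.1, some nonzero test polynomial vanishes on an open part of the hyperplane $\beta=\lambda(x)$, and hence on all of it. By invariance it vanishes on the hyperplane of each form in the orbit of $\lambda$. If the orbit has $M$ elements, Lemma 4.1 shows that the cost $T$ satisfies

$$T+S=\Omega(M^{1/\kappa}/\nu). \tag{7}$$

(a) Over $\Pi^k$, use the equations

$$y_i=x_i^2\quad(i=1,\dots,k),\qquad \sum_iz_i=\beta. \tag{8}$$

For $x>0$ the threshold is $-\sum_ix_i$. The data are invariant under sign changes of $x$. So $M=2^k$, while $\nu=k$ and $S=O(k)$.

For the cone $w\ge\sqrt{y^2+z^2}$, use $w_i=x_i^2+1$, $y_i=x_i^2-1$ and $\sum_iz_i=\beta$. The threshold is $-2\sum_ix_i$, and the same count applies.

(b) Let $d=\lfloor\sqrt n\rfloor$, and take parameters $x_{ij}$ for $1\le i\le m-1$ and $1\le j\le d$. Put $w_{ij}:=(1,x_{ij},\dots,x_{ij}^{d-1})^T$. Let $X_1,\dots,X_{m-1}$ be disjoint diagonal blocks of $X$ of order $d$, and impose

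$$\sum_jw_{ij}^TX_iw_{ij}=1\quad(i=1,\dots,m-1),\qquad \sum_{i,j}x_{ij}\,w_{ij}^TX_iw_{ij}=\beta .$$

The coefficients are given by the power sums $\sum_jx_{ij}^h$ with $h<2d$. They are computed in $S=O(n^2)$ operations. They are invariant under permuting $x_{i1},\dots,x_{id}$, separately for each $i$.

Suppose $x_{i1}<\dots<x_{id}$ for every $i$. Then $w_{i1},\dots,w_{id}$ is a basis. So as $X_i$ ranges over $S^d_+$, the numbers $w_{ij}^TX_iw_{ij}$ range over all nonnegative $d$-tuples. The threshold is therefore $\sum_ix_{i1}$. Its orbit has $M=d^{m-1}$ elements, and $\nu\le n$. Once $m$ exceeds a suitable constant, (7) gives $T=n^{\Omega(m)}$.

(c) Let $N=\lfloor\sqrt\mu/5\rfloor$. By Behrend's theorem [1], there is a progression-free set $\mathcal S\subset\{1,\dots,N\}$ with $|\mathcal S|\ge Ne^{-O(\sqrt{\ln N})}$.

The system (5)–(6) has order $5N\le n$ and at most $7N^2\le m$ equations. Impose it on a principal block of a matrix of order $n$, and pad with equations $0=0$. There are $\nu=N|\mathcal S|=\mu^{1-o(1)}$ parameters. The data are computed in $O(\nu)$ operations and are invariant under sign changes of $x$. By Proposition 4.1, $M=2^\nu$, and (7) gives the claim. ∎

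**Proof of Theorem 4.2:** Run the first $T$ steps of the tree on the family (8). There are at most $3^T$ test polynomials. Each lies in $\mathbb Z[x,\beta]$ and has $\tau\le L:=6T$. Indeed, the data need at most $k+1$ operations, and a step on fractions needs at most four.

Take $\varepsilon=1/(2\kappa)$ and $k_0$ large. Then no nonzero test polynomial vanishes on the hyperplane $\beta=-\sum_ix_i$. Otherwise it would vanish on $2^k$ hyperplanes, contradicting Lemma 4.1.

Restrict the nonzero test polynomials to this hyperplane. Their product is nonzero and has degree at most $3^T2^L<H:=2^{8T}$. Choose $x\in\{1,\dots,H\}^k$ at which it does not vanish, and put $\beta_0:=-\sum_ix_i$.

Every nonzero test polynomial takes a nonzero integer value at $(x,\beta_0)$. For $|\beta-\beta_0|\le1$, its derivative in $\beta$ has absolute value at most

$$B:=2^L\,2^{2^L}(kH+1)^{2^L}\le2^{2^{O(T)}}.$$

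Put $\delta:=1/(2B)$. The two instances with $\beta=\beta_0\pm\delta$ follow the same path for $T$ steps. One is feasible and the other is not, so the tree halts on neither within $T$ steps.

For $\beta=\beta_0+\delta$, the point $y_i=x_i^2$, $z_i=-x_i+\delta/k$ is feasible and has norm at most $H^2$. The ball of radius $\rho:=\delta/(4k)$ around it lies in $\Pi^k$, because $(x_i-3\rho)^2\le x_i^2-\rho$. Hence $g\le H^2/\rho\le2^{2^{O(T)}}$. ∎

**Proof of Proposition 4.1:** Since $\mathcal S$ is progression-free, only the term $h=0$ survives in (4). Thus $\pi_t(V(z)^TV(z))=z_t^2$. Taking $z=x$ and $Z=V(x)^TV(x)$ attains the stated value of $\beta$.

For the lower bound, put $y_t:=2/x_t-2$, and define a symmetric matrix $Y$ by

$$\langle Y,Z\rangle=\operatorname{tr}Z+\sum_ty_t\pi_t(Z).$$

When $x$ is near the all-ones vector, $Y$ is near $I$, so $Y\succeq0$. Every feasible $X$ then satisfies

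$$\operatorname{tr}Z+\sum_t(2x_t-2x_t^2)=\langle Y,Z\rangle\ge\langle Y,V(z)^TV(z)\rangle=\sum_t\frac{2z_t^2}{x_t}\ge\sum_t(4z_t-2x_t).$$

With (6), this gives $\beta\ge-4\sum_tx_t$. ∎

The pattern of $V(z)$ comes from the construction of Ruzsa and Szemerédi [12]. Extracting independent scalar products from one matrix product is a familiar device in algebraic complexity; see Strassen [15]. Proposition 4.1 shows that a single convex matrix inequality enforces all of these products exactly.

## 5 On the Largest Possible Value of $g$

The same matrix pattern gives an unconditional result. We use the Frobenius norm.

**Theorem 5.1** *Let $N\ge1$ and $n=10N+2$. There is a strictly feasible system over $S^n_+$, with integer data of absolute value at most $n^2$, every solution of which has an entry at least $2^{2^{N^2-1}}$. In particular, $g\ge2^{2^{N^2-1}}$.*

**Remark 5.1** A feasible system over $S^n_+$ with $l$-bit integer data has a solution of norm at most $2^{l\,n^{O(n^2)}}$ [10]. For a strictly feasible system, apply this after substituting $X=X'+\rho I$, with $X'\succeq0$ and $\left(\begin{smallmatrix}\rho&1\\1&w\end{smallmatrix}\right)\succeq0$. For data as in the theorem this gives $\ln\ln g=O(n^2\ln n)$.

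We now take $\mathcal S=\{1,\dots,N\}$. The cross terms in (4) no longer vanish, but a suitable ordering makes them negligible, as in the degenerations of [15].

Number the $k:=N^2$ pairs $(i,j)$ as $t=1,\dots,k$, in order of nondecreasing $j$. Put $\delta:=1/(20N)$. Let $\mathcal A$ be the affine space of matrices (5) that satisfy

$$z_1=\delta,\qquad z_{t+1}=\pi_t(Z)\quad(1\le t<k).$$

**Lemma 5.1** *There is $X^*\in\mathcal A\cap S^{5N}_+$ with $0<z_k^*\le2^{-2^{k-1}}$ that minimizes both $\operatorname{tr}X$ and $\operatorname{tr}X-\delta z_k$ over $\mathcal A\cap S^{5N}_+$.*

**Proof:** Write $q_t(z):=\pi_t(V(z)^TV(z))$. By (4), $q_t(z)$ is $z_t^2$ plus fewer than $N$ further products. Each further product contains a variable with index greater than $t$.

The map $z\mapsto(\delta,q_1(z),\dots,q_{k-1}(z))$ sends $[0,\delta]^k$ into itself, so it has a fixed point $z^*$. Since $z^*_{t+1}\ge(z^*_t)^2$, all coordinates of $z^*$ are positive. With $m_t:=\max_{t'\ge t}z^*_{t'}$, we have

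$$m_{t+1}\le m_t^2+N\delta\,m_{t+1}.$$

Hence $2m_{t+1}\le(2m_t)^2$, and so $z_k^*\le(2\delta)^{2^{k-1}}\le2^{-2^{k-1}}$. Let $X^*$ be given by $z^*$ and $Z^*:=V(z^*)^TV(z^*)$.

Let $w\in\{0,\delta\}$. Suppose $X\in\mathcal A\cap S^{5N}_+$ satisfies $\operatorname{tr}X-wz_k\le\operatorname{tr}X^*-wz_k^*$. Put

$$E:=Z-V(z)^TV(z)\succeq0,\qquad h:=z-z^*.$$

We have $|z^*|\le N\delta$ and $2|z|^2-\delta|z|\le2N^2\delta^2$. Thus $|z|\le2N\delta$, and $2(|z|+|z^*|)\le0.3$. The equations of $\mathcal A$ give

$$|h|\le\|Z-Z^*\|_F\le\operatorname{tr}E+2(|z|+|z^*|)\,|h|\le\operatorname{tr}E+0.3|h|.$$

So $\operatorname{tr}E\ge0.7|h|$, and

$$(\operatorname{tr}X-wz_k)-(\operatorname{tr}X^*-wz_k^*)\ge\operatorname{tr}E-0.3|h|-\delta|h|\ge0.$$

Therefore $X^*$ is a minimizer for both values of $w$. ∎

**Proof of Theorem 5.1:** Let $X^0\in\mathcal A$ be given by $z=(\delta,0,\dots,0)$ and $Z=I$. Then $X^0\succ0$. Let $\mathcal L:=\mathcal A-X^0$.

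Take a positive semidefinite matrix of order $n$ with diagonal blocks $X,Y,W$ of orders $5N,5N,2$. Impose the linear equations

$$X\in\mathcal A,\qquad Y-I\perp\mathcal L,\qquad W_{12}=1,\qquad W_{11}=\delta z_k-\operatorname{tr}X-\langle X^0,Y-I\rangle .$$

The space $\mathcal L$ has a basis of $0/1$ matrices, one for each upper-triangular entry of $Z$. After the two equations containing $\delta$ are multiplied by $20N$, all data are integers of absolute value at most $100N^2\le n^2$.

For any $X'\in\mathcal A$ we have $\operatorname{tr}X'+\langle X^0,Y-I\rangle=\langle X',Y\rangle$. So by Lemma 5.1, every solution satisfies

$$W_{11}\le\delta z_k^*-\langle X^*,Y\rangle\le\delta z_k^* .$$

Since $W\succeq0$ and $W_{12}=1$, it follows that $W_{22}\ge1/(\delta z_k^*)\ge2^{2^{k-1}}$.

It remains to show strict feasibility. The matrix $X^*$ minimizes the trace over $\mathcal A\cap S^{5N}_+$, and $X^0\succ0$. Strong duality gives $Y^*\succeq0$ with $Y^*-I\perp\mathcal L$ and $\langle X^*,Y^*\rangle=0$. At $(X^*,Y^*)$ the prescribed value of $W_{11}$ is $\delta z_k^*>0$.

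Move $(X^*,Y^*)$ slightly toward $(X^0,I)$. Both blocks become positive definite, and $W_{11}$ stays positive. Taking $W_{22}$ large and the off-diagonal blocks zero gives a positive definite solution. ∎

## APPENDIX

**Proposition A.1** *Let $\mathcal Z$ be a polynomial ring over $\mathbb Z$, and let $\mathcal R\supset\mathcal Z$ be a domain that is free of finite rank over $\mathcal Z$. For nonzero $q\in\mathcal R$, let its norm $Q\in\mathcal Z$ be the determinant of multiplication by $q$. Then $Q\ne0$, and $q$ divides $Q$ in $\mathcal R$.*

*Suppose $q$ is computed in $L$ ring operations from $1$, the variables of $\mathcal Z$, and finitely many fixed elements of $\mathcal R$. Then $\tau(Q)\le C(L+1)$, where $C$ depends only on those elements and on the multiplication table of the basis.*

**Proof:** Multiplication by $q$ is injective, so $Q\ne0$. By the Cayley–Hamilton theorem, $q$ is a root of a polynomial over $\mathcal Z$ with constant term $\pm Q$. Hence $q$ divides $Q$.

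Represent elements of $\mathcal R$ by their coordinates in the basis. Each ring operation then takes a bounded number of operations in $\mathcal Z$, and so does the final determinant. ∎

The next proposition is a variant of the argument of Lipton [6].

**Proposition A.2** *Suppose that for each $\ell\ge2$ there is a nonzero integer $M_\ell$, divisible by all primes $p\le2^\ell$, with $\tau(M_\ell)\le\ell^{O(1)}$. Then Hypotheses S and F are false.*

**Proof:** If $N\le2^\ell$, every prime occurs in $N!$ with exponent less than $2^\ell$. So $N!$ divides $M_\ell^{2^\ell}$, which is obtained from $M_\ell$ by $\ell$ squarings. This contradicts Hypothesis S.

Fix a large $\ell$, and let $\phi(j)$ be the fraction of primes below $2^j$ that divide $M_\ell$. Then $\phi(\ell)=1$, and $\phi(j)\to0$ because $M_\ell\ne0$. Let $j>\ell$ be least with $\phi(j)\le3/4$. By the prime number theorem, there are at most three times as many primes below $2^j$ as below $2^{j-1}$. Hence $\phi(j)\ge1/4$.

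For independent random primes $p,p'<2^j$, exactly one of them divides $M_\ell$ with probability $2\phi(j)(1-\phi(j))\ge3/8$. In that event $\gcd(M_\ell,pp')$ is a proper factor of $pp'$. It is found by running the program for $M_\ell$ modulo $pp'$ and then applying Euclid's algorithm.

Since $j>\ell$, this is a Boolean circuit of size $j^{O(1)}$. Letting $\ell$ grow gives infinitely many such $j$, contradicting Hypothesis F. ∎

## References

[1] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences USA*, 32:331–332, 1946.

[2] L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, New York, 1998.

[3] F. Cucker, M. Shub, and S. Smale. Separation of complexity classes in Koiran's weak model. *Theoretical Computer Science*, 133:3–14, 1994.

[4] C.S. Elder. Square-root comparison, Turnpike, and exact semidefinite feasibility. arXiv:2611.34535, 2026.

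[5] R.M. Freund. Complexity of convex optimization using geometry-based measures and a reference point. *Mathematical Programming*, 99(2):197–221, 2004.

[6] R.J. Lipton. Straight-line complexity and integer factorization. In *Algorithmic Number Theory (ANTS-I)*, LNCS 877, pages 71–79. Springer, 1994.

[7] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[8] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Mathematical Programming*, 122:379–405, 2010.

[9] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34:977–1005, 2024.

[10] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10:351–365, 1997.

[11] M.V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77:129–162, 1997.

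[12] I.Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, Vol. II, pages 939–945. North-Holland, 1978.

[13] M. Shub and S. Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Mathematical Journal*, 81:47–54, 1995.

[14] S. Smale. Mathematical problems for the next century. *The Mathematical Intelligencer*, 20(2):7–15, 1998.

[15] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406–443, 1987.

[16] P. Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. *Journal of Complexity*, 8:393–397, 1992.

[17] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390, 2026.
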